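# Debiased Newton Averaging Is Optimal When the Data Covariance Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging local Newton steps is a standard strategy in distributed optimization. Dereziński, Bartan, Pilanci and Mahoney showed that its bias can be removed by scaling the local regularizer to $\lambda(1-d_\lambda/m)$. We prove that this method, with a small momentum term, is asymptotically optimal among all interactive protocols that send $o(d^2)$ bits, including the leading constant.

We consider $q$ workers, each holding $m$ Gaussian examples in high dimension $d$. For large $q$, the optimal squared error after $2t-1$ rounds is an explicit multiple of $(\alpha(\alpha-1)q)^{-t}$, where $\alpha$ is the ratio of $m$ to a second order effective dimension. The lower bound places no restriction on the content of the messages.

The bound comes from uncertainty about the covariance. With a known covariance, $T$ rounds give error $O(q^{-T-1})$. With any fixed amount of uncertainty, the optimal order is $q^{-\lceil T/2\rceil}$. For least squares, we also determine the optimal linear rate, up to an absolute constant, for every number of workers.

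## 1 Introduction

Suppose that $q$ workers each hold a share of a dataset and want the Newton step for the pooled data, without exchanging Hessians. The usual method alternates between two rounds of communication: one collects the gradient, and the next averages local Newton steps. The local steps are biased, which limits the benefit of adding workers. Dereziński, Bartan, Pilanci and Mahoney [1] removed the bias using surrogate sketches and *scaled regularization*, and obtained a convergence rate that tends to zero as $q$ grows.

This leaves open whether averaging is the right strategy at all. A protocol could trade bias against variance, combine its messages nonlinearly, transmit compressed Hessians, or try to make progress in every round instead of every other round.

We show that, with many workers, none of these options improves even the leading constant. The obstacle is that the workers do not know the covariance of their data. If they knew it, they could use it as a preconditioner and would need only about half as many rounds. A matching lower bound must therefore handle inputs that are correlated through a hidden covariance matrix. Our main technical contribution is a method for doing this.

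### 1.1 Scaled Regularization with Momentum

Worker $k$ holds $A_k\in\mathbb R^{m\times d}$, and all $n=qm$ rows are independent draws from $\mathcal N(0,\Sigma)$. Equivalently, the matrices $A_k/\sqrt m$ are independent Gaussian sketches of a matrix $A$ with $A^\top A=\Sigma$. Given $\lambda\ge0$ and a public unit vector $b$, the goal is the Newton step
$$x^*=H^{-1}b,\qquad H=\frac1q\sum_{k=1}^qH_k+\lambda I,\qquad H_k=\frac1mA_k^\top A_k .$$
It minimizes a quadratic whose gradient is $g(x)=Hx-b$. We use two effective dimensions:
$$d_\lambda=\operatorname{tr}K,\qquad d_{\lambda,2}=\operatorname{tr}K^2,\qquad\text{where } K=\Sigma(\Sigma+\lambda I)^{-1}.$$

For $m>d_\lambda$, the debiased local Hessian of [1] is
$$\widehat H_k=\frac m{m-d_\lambda}H_k+\lambda I .$$
This is a multiple of $H_k+\lambda'I$, where $\lambda'=\lambda(1-d_\lambda/m)$. Starting from $x_{-1}=x_0=0$, we iterate
$$x_{s+1}=x_s+\mu(x_s-x_{s-1})-\frac1q\sum_{k=1}^q\widehat H_k^{-1}\Big(g(x_s)+\mu\lambda(x_s-x_{s-1})\Big),\qquad \mu=\frac{d_\lambda d_{\lambda,2}}{qm(m-d_{\lambda,2})}.\tag{1}$$
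Since $g(0)=-b$ is public, computing $x_t$ takes $2t-1$ rounds. Each worker sends one vector per round.

### 1.2 Optimality Guarantees for the Distributed Newton Method

We compare (1) with the following class of algorithms.

**Definition 1.** In each round of a *protocol*, all workers simultaneously broadcast binary strings of prescribed lengths. A message may be any measurable function of the worker's data, the earlier messages and random coins. The output $\hat x$ is any measurable function of the messages and coins.

We let $d\to\infty$ with $q$, $\lambda$ and the number of rounds fixed, and with $d/m$ tending to a positive constant. If $\lambda=0$, we require $\lim n/d>1$.

The protocol is given a reference covariance $\Sigma_0$, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. For a fixed $\delta\le1/2$, it is promised that $\Sigma$ belongs to
$$\mathcal N_\delta=\{\Sigma:(1-\delta)\Sigma_0\preceq\Sigma\preceq(1+\delta)\Sigma_0\}.$$

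**Definition 2.** The *optimal error* after $T$ rounds is
$$\mathcal R_T(q,\delta)=\inf\ \limsup_{d\to\infty}\ \sup_{\Sigma\in\mathcal N_\delta}\ \frac{\mathbb E_\Sigma\|\hat x-x^*\|^2_{\Sigma+\lambda I}}{b^\top(\Sigma+\lambda I)^{-1}b}.$$
Here $\|v\|_M^2=v^\top Mv$, and the infimum is over sequences of $T$-round protocols that send $o(d^2)$ bits.

We assume that $d_\lambda/m$ and the following quantities, all evaluated at $\Sigma_0$, have limits:
$$\alpha=\lim\frac m{d_{\lambda,2}},\qquad \theta=\lim\frac{d_\lambda}{d_{\lambda,2}}\cdot\frac{b^\top\Sigma_0(\Sigma_0+\lambda I)^{-2}b}{b^\top(\Sigma_0+\lambda I)^{-1}b}.$$
For least squares ($\lambda=0$), they reduce to $\alpha=\lim m/d$ and $\theta=1$.

**Theorem 1.** *Let $\alpha>1$, $t\ge1$ and $\delta>0$, and put*
$$\rho=\frac1{\alpha(\alpha-1)q}.$$

*(a) The optimal error satisfies $\ \liminf_{q\to\infty}\rho^{-t}\,\mathcal R_{2t-1}(q,\delta)\ge\theta$.*

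*(b) If $\lim d_\lambda/m<1$, then iteration (1) gives $\ \limsup_{q\to\infty}\rho^{-t}\,\mathcal R_{2t-1}(q,\delta)\le\theta+O(\delta)$ as $\delta\to0$. For $\lambda=0$, the bound is $1$ for every $\delta\le 1/2$.*

*(c) One more round does not improve the order: $\ \liminf_{q\to\infty}q^t\,\mathcal R_{2t}(q,\delta)>0$.*

Thus scaled regularization is locally minimax around every reference covariance with $\lim d_\lambda/m<1$. For least squares, as $q\to\infty$,
$$\mathcal R_{2t-1}(q,\delta)\sim\Big(\frac1{\alpha(\alpha-1)q}\Big)^t\qquad\text{for every }0<\delta\le\tfrac12 .$$

The assumption $\delta>0$ is essential. When $\Sigma$ is known, the update $x\leftarrow x-(\Sigma+\lambda I)^{-1}g(x)$ multiplies the squared error by $O(1/q)$, and its first step needs no communication. Hence, in the setting of part (b),
$$\mathcal R_T(q,0)=O(q^{-T-1}),\qquad\text{whereas}\qquad\mathcal R_T(q,\delta)=\Theta(q^{-\lceil T/2\rceil})\quad\text{for small }\delta>0 .$$

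The rate $\rho$ has a pole at $\alpha=1$. This threshold applies to every protocol.

**Theorem 2.** *If $\alpha\le1$ and $\delta>0$, then $q^t\,\mathcal R_{2t-1}(q,\delta)\to\infty$ as $q\to\infty$. If $\lambda=0$ and $\alpha<1$, there is $\varepsilon>0$ such that $\mathcal R_{2t-1}(q,\delta)\ge q^{-t+\varepsilon}$ for all large $q$.*

Our last result does not require many workers.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $\lambda=0$ and all $\alpha\ge2$, $q\ge2$ and $t\ge1$,*
$$\Big(\frac c{\alpha^2q}\Big)^t\le\mathcal R_{2t-1}(q,\tfrac12)\le\Big(\frac C{\alpha^2q}\Big)^t .$$
*Iteration (1) achieves the upper bound.*

### 1.3 Related Work

| | Method | Rate per Newton iteration | Bound |
|---|---|---|---|
| [2] | uniform averaging | $\frac1{\alpha q}+\frac1{\alpha^2}$ | upper |
| [3] | determinantal averaging | $\frac d{\alpha q}$ | upper |
| [1] | surrogate sketch, scaled regularization | $\frac1{\alpha q}$ | upper |
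| Thm. 1(b) | scaled regularization, momentum | $\frac1{\alpha(\alpha-1)q}$ | upper |
| Thm. 1(a) | any protocol with $o(d^2)$ bits | $\frac1{\alpha(\alpha-1)q}$ | lower |

*Table 1. The first three rows are as reported in [1]. They concern sketches of size $\tilde O(\alpha d)$ of an arbitrary matrix. The last two concern partitioned Gaussian data.*

In our model, the target Hessian is the average of the local ones. First order fluctuations then cancel, as they do in DANE [4]. This explains the extra factor of $\alpha$ in Table 1.

Scaled regularization was analyzed for random data by Zhang and Pilanci [5]. Romanov, Zhang and Pilanci [6] showed how to calibrate it from the sketch, and we use their rule. Momentum for sketched least squares is studied in [7]. The threshold $m=d_{\lambda,2}$ is known to limit shifted inverses of sketched Hessians [8, 9], and Subedi, Snahoshchenko and Zhao [9] reduce the bias below it using another spectral filter. These works concern particular families of local estimators.

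Arjevani and Shamir [10] proved round lower bounds under a linear span assumption, together with an unrestricted bound for one round. They asked for unrestricted bounds with multiple rounds, and noted that their instances do not cover randomly partitioned data. Our bounds have both features. Other work bounds the total number of bits [11, 12] or of gradient queries [13]. To our knowledge, no earlier result determines the optimal multi-round error with an unknown covariance.

Our proof draws on several classical ideas. Lemma 5 follows the pattern of pointer chasing arguments [14], using color coding [15] and Talagrand's transport inequality [16]. The use of higher derivatives of a likelihood, and of integration by parts against a prior, comes from the Bhattacharyya and van Trees inequalities [17, 18]. The new step is to combine these through the inclusion–exclusion construction of Section 3.

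## 2 Test Vectors

We construct random vectors that are correlated with $x^*$ but not with the output of any protocol. Throughout, $o(1)$ refers to $d\to\infty$ with everything else fixed. The constants in $O(\delta)$ and $O(q^{-1/2})$ do not depend on $q$ or $\delta$.

For the lower bounds, we change coordinates so that $\Sigma_0=I$. The regularizer becomes a matrix $\Lambda\succeq0$, and the reference value of $K$ is $(I+\Lambda)^{-1}$. We rescale $b$ so that $b^\top Kb=1$. Then
$$\frac{\operatorname{tr}K}m\Big(\frac{\operatorname{tr}K^2}m\Big)^{\ell-1}b^\top K^2b\ \longrightarrow\ \theta\alpha^{-\ell},\tag{2}$$
and the normalized loss in Definition 2 is at least $(1-\delta)^2\|\hat x-x^*\|^2_{K^{-1}}$.

Write $A_k=U_k\Sigma^{1/2}$ with $U_k$ standard Gaussian, and let $Y_k=U_k^\top U_k/m$. For a homogeneous polynomial $P$ in the entries of the $U_k$, the *Wick product* ${:}P{:}$ is $P$ minus its $L^2$ projection onto polynomials of lower degree [19]. A *word* is a sequence $w=k_1\cdots k_\ell$ of workers. Its *runs* are its maximal constant segments.

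**Lemma 4.** *Let $V={:}M_0Y_{k_1}M_1\cdots M_{\ell-1}Y_{k_\ell}v{:}$, where the $M_i$ and $v$ are deterministic, possibly complex, and have norm at most one. Define $V'$ in the same way from a word $w'$. Then*
$$\mathbb E\langle V,V'\rangle=\mathbf 1_{[w=w']}\,\langle v,v'\rangle\prod_{i=0}^{\ell-1}\frac{\langle M_i,M_i'\rangle_F}m+O(1/d).$$
*If each $Y_{k_i}$ is expanded as a sum over rows, the terms of $V$ that repeat a row have total $L^2$ norm $O(d^{-1/2})$.*

Let $X_k=\Sigma^{-1/2}Y_k\Sigma^{-1/2}$. Our test vectors are
$$Z_w={:}X_{k_1}KX_{k_2}K\cdots X_{k_\ell}Kb{:}\,.$$
They depend on $\Sigma$ and are used only in the analysis. Evaluating such a product in the obvious way takes one round per run. No protocol can do better, even if it knows $\Sigma$.

**Lemma 5.** *Let $\Pi$ consist of the messages and coins of a $T$-round protocol with $o(d^2)$ bits. If $w$ has more than $T$ runs, then $\mathbb E_\Sigma\|\mathbb E_\Sigma[Z_w\mid\Pi]\|^2\to0$, uniformly over $\Sigma\in\mathcal N_\delta$.*

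We now hide the covariance. Let $W$ be a symmetric Gaussian matrix with density proportional to $\exp(-\frac d4\operatorname{tr}W^2)$, so that $\|W\|\to2$. Set
$$\Sigma=I+\tfrac\delta4W,\qquad\chi(W)=h\big(\operatorname{tr}[(W/4)^{2d}]\big),$$
where $h$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. The cutoff $\chi$ vanishes unless $\Sigma\in\mathcal N_\delta$. For large $d$, it equals one whenever $\|W\|\le3$.

Let $\overline{\mathbb E}$ denote expectation over $W$, the data and the coins, with weight $\chi$. Put $\|V\|_*^2=\overline{\mathbb E}\,V^\top KV$.

We add a letter $0$ that represents the prior. With $W'$ an independent copy of $W$, let
$$X_0=\frac{4d}{m\delta}(W+\mathrm iW').$$
For words containing $0$, define $Z_w$ by the same formula, treating $X_0$ as a constant in the Wick product and then averaging over $W'$.

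**Lemma 6.** *Let $e$ be a function of the data and coins such that $\sup_{\Sigma\in\mathcal N_\delta}\mathbb E_\Sigma\|e\|^2$ is bounded. Fix a word in $[q]^\ell$ and a set of its positions. Let $S$ be the sum of $Z_w$ over all ways of filling those positions with workers, and let $S'$ be the test vector with $0$ in those positions. Then*
$$\overline{\mathbb E}\langle e,S\rangle=\overline{\mathbb E}\langle e,S'\rangle+o(1).$$

This is where we use that the protocol does not know $\Sigma$. A freely summed position contributes a factor of order $\sqrt q$ to the norm of $S$. The letter $0$ contributes a factor independent of $q$.

Finally, the solution is correlated with words of every length.

**Lemma 7.** *Let $S=\sum_{w\in\mathcal W}Z_w$, where $\mathcal W\subseteq[q]^\ell$. For large $q$, uniformly over $\Sigma\in\mathcal N_\delta$,*
$$(-1)^\ell\,\mathbb E_\Sigma\langle x^*,S\rangle=\frac{|\mathcal W|}{q^\ell}\,\theta\alpha^{-\ell}+O(\delta+q^{-1/2})+o(1).\tag{3}$$
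*If $\lambda=0$, then for every $q$ with $\alpha q>1$,*
$$(-1)^\ell\,\mathbb E_\Sigma\langle x^*,S\rangle\ge\frac{|\mathcal W|}{q^\ell}\,\frac{\alpha^{-\ell}}{(1+\delta)^{\ell+1}}-o(1).\tag{4}$$

Lemmas 4, 6 and 7 are proved in Appendix A, and Lemma 5 in Appendix B.

## 3 Lower Bounds for the Newton Step

### 3.1 Constructing the Test

Cover the positions $1,\dots,\ell$ by consecutive intervals $Q_1,\dots,Q_T$, each of size at least two, so that neighboring intervals share exactly one endpoint. Let $\mathcal W$ be the set of words that are nonconstant on every $Q_i$, and let $S=\sum_{w\in\mathcal W}Z_w$.

Each such word has more than $T$ runs. In a uniformly random word, the events $k_j\ne k_{j+1}$ are independent, so
$$|\mathcal W|\ge q^\ell(1-1/q)^T.\tag{5}$$

For $\Gamma\subseteq[T]$, let $S_\Gamma$ be the sum of $Z_w$ over the words that are constant on each $Q_i$ with $i\in\Gamma$. Inclusion–exclusion gives
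$$S=\sum_\Gamma(-1)^{|\Gamma|}S_\Gamma .$$
In $S_\Gamma$, the positions outside $\bigcup_{i\in\Gamma}Q_i$ are summed freely. Let $f(\Gamma)$ be their number. Replace these sums by the letter $0$ to obtain $S'_\Gamma$, and set $S'=\sum_\Gamma(-1)^{|\Gamma|}S'_\Gamma$.

The vector $S'_\Gamma$ is a sum over $q^{p(\Gamma)}$ words, where $p(\Gamma)$ counts the maximal blocks of consecutive integers in $\Gamma$. The exponent in our theorems comes from the inequality
$$p(\Gamma)\le\lceil T/2\rceil .$$
For odd $T$, equality holds only for $\Gamma_{\rm odd}=\{1,3,\dots,T\}$.

To bound $S'_\Gamma$, apply Jensen's inequality in $W'$, and then Lemma 4 conditionally on $W$ and $W'$. We have $\|K\|\le1$, $\|Kb\|\le1$ and $\|\Sigma^{-1}\|\le(1-\delta)^{-1}$. With $y=\lim d/m$, this gives
$$\|S'_\Gamma\|_*\le q^{p(\Gamma)/2}\Big(\frac{\sqrt y}{1-\delta}\Big)^{\ell-f(\Gamma)}\Big(\frac{16y}\delta\Big)^{f(\Gamma)}+o(1).\tag{6}$$

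Now take any $T$-round protocol and let $e=\hat x-x^*$. We may assume its error is bounded, so that $e$ and $\hat x$ are bounded in $L^2$. Lemma 6, followed by Lemma 5, gives
$$\overline{\mathbb E}\langle e,S'\rangle=\overline{\mathbb E}\langle e,S\rangle+o(1)=-\overline{\mathbb E}\langle x^*,S\rangle+o(1).$$
By Cauchy–Schwarz,
$$\mathcal R_T(q,\delta)^{1/2}\cdot\limsup_d\|S'\|_*\ \ge\ (1-\delta)\liminf_d\big|\overline{\mathbb E}\langle x^*,S\rangle\big|.\tag{7}$$
The same inequality holds for any fixed linear combination of pairs $(S,S')$. Since $\mathcal R_T$ is nondecreasing in $\delta$, we may decrease $\delta$ when proving a lower bound.

### 3.2 The Exact Constant

**Proof of Theorem 1(a) and the first claim of Theorem 2.** Let $T=2t-1$ and fix $N\ge2$. For $j\in\{2,\dots,N\}^t$, use intervals of sizes $|Q_{2i-1}|=j_i$ and $|Q_{2i}|=2$. The total length is then $\ell=j_1+\dots+j_t$.

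Let $(S,S')$ be the sum of the resulting pairs over all $j$, with signs $(-1)^\ell$. Put $\sigma_N=\sum_{i=2}^N\alpha^{-i}$. By (3) and (5),
$$\overline{\mathbb E}\langle x^*,S\rangle=\theta\sigma_N^t+O(\delta+q^{-1/2})+o(1).$$

By (6), the terms of $S'$ with $\Gamma\ne\Gamma_{\rm odd}$ have total norm at most $C_\delta\, q^{(t-1)/2}+o(1)$. The terms with $\Gamma=\Gamma_{\rm odd}$ contain no zeros, and their sum is
$$\sum_j\ \pm\sum_{k_1,\dots,k_t}Z_{k_1^{j_1}\cdots k_t^{j_t}},$$
where $k^j$ denotes $j$ copies of $k$.

Tuples in which some $k_i=k_{i+1}$ produce $O(q^{t-1})$ words, each with bounded multiplicity. All remaining words are distinct. By Lemma 4 and (2), distinct words are asymptotically orthogonal, and a word of length $\ell$ has squared norm $\theta\alpha^{-\ell}+O(\delta)+o(1)$. Therefore
$$\limsup_{q\to\infty}\ \limsup_{d\to\infty}\ q^{-t}\|S'\|_*^2\le\theta\sigma_N^t+O(\delta).$$

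Substitute into (7), let $q\to\infty$, and then let the value of $\delta$ used in the construction tend to zero. For every $\delta>0$ we obtain
$$\liminf_{q\to\infty}q^t\,\mathcal R_{2t-1}(q,\delta)\ge\theta\sigma_N^t .$$
As $N\to\infty$, $\sigma_N$ tends to $\frac1{\alpha(\alpha-1)}$ if $\alpha>1$, and to infinity otherwise. ∎

**Proof of Theorem 1(c).** Take $T=2t$ and all intervals of size two. For small fixed $\delta$, (3) shows that the right side of (7) stays bounded away from zero as $q\to\infty$. Since $p(\Gamma)\le t$, (6) gives $\limsup_d\|S'\|_*\le C_\delta\,q^{t/2}$. ∎

### 3.3 Least Squares

Let $\lambda=0$, so that $y=1/\alpha$, and put
$$a=\frac{1+\delta}{1-\delta}\sqrt\alpha,\qquad L=\frac{16(1+\delta)}\delta .$$
Combining (4)–(7) gives
$$\mathcal R_T(q,\delta)^{1/2}\ge\frac{1-\delta}{1+\delta}\,\Big(1-\frac1q\Big)^T\Big(\sum_{\Gamma\subseteq[T]}q^{p(\Gamma)/2}\,a^{\ell-f(\Gamma)}L^{f(\Gamma)}\Big)^{-1}.\tag{8}$$

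**Proof of the lower bound in Theorem 3.** Take $\delta=1/2$, $T=2t-1$ and all intervals of size two, so that $\ell=2t$. Both $a$ and $L$ are at most $48\sqrt\alpha$. Hence the sum in (8) is at most $2^Tq^{t/2}(48^2\alpha)^t$, and the claim follows. ∎

**Proof of the second claim of Theorem 2.** Decrease $\delta$ until $a<1$. Take $T=2t-1$, $|Q_1|=N=\lfloor\log q/(4\log L)\rfloor$, and all other intervals of size two. In (8), the term for $\Gamma_{\rm odd}$ is at most $q^{t/2}a^N$. Every other term is at most $q^{(t-1)/2}L^{N+T}\le L^Tq^{t/2-1/4}$. Since $a^N$ decays as a fixed power of $q$, the claim follows. ∎

## 4 Convergence Analysis

We now analyze iteration (1). In this section, $K$, $d_\lambda$ and $d_{\lambda,2}$ refer to the true covariance. We take $\delta$ small enough that $d_\lambda/m$ is bounded away from one on $\mathcal N_\delta$, which is automatic for $\lambda=0$. All estimates are uniform over $\mathcal N_\delta$.

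Change coordinates so that $\Sigma+\lambda I$ becomes $I$, and normalize $\|b\|=1$. The rows now have covariance $K$, and the regularizer is $J=I-K$. Define
$$R_k=\Big(\frac m{m-d_\lambda}H_k+J\Big)^{-1},\qquad\phi_k=(R_k-I)+(H_k-K).$$
The matrix $\phi_k$ is the part of the local inversion error that does not cancel against the pooled Hessian. Its moments are computed in Appendix C.

**Lemma 8.** *The norm $\|\phi_k\|$ has bounded moments of every fixed order, and $\|\mathbb E\phi_k\|\to0$. Uniformly over deterministic $M$ with $\|M\|\le1$, we have $\frac1m\operatorname{tr}(M\phi_k)\to0$ in $L^2$ and*
$$\|\mathbb E[\phi_kM\phi_k]-\eta(M)\|\to0,\qquad\text{where}\quad\eta(M)=\frac{d_{\lambda,2}\operatorname{tr}(KM)}{m(m-d_{\lambda,2})}\,K .$$

Put $\Delta=\frac1q\sum_kH_k-K$ and $\Phi=\frac1q\sum_k\phi_k$. Then $H=I+\Delta$, and the averaged inverse is $P=I-\Delta+\Phi$. The errors $e_s=x_s-x^*$ satisfy $e_{-1}=e_0=-H^{-1}b$ and
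$$e_{s+1}=\big(\Delta^2-\Phi(I+\Delta)\big)e_s+\mu(I-PJ)(e_s-e_{s-1}).\tag{9}$$

With probability $1-e^{-\Omega(d)}$,
$$\|\Delta\|\le C\sqrt{d/n},\qquad\|\Phi\|\le C/\sqrt q.\tag{10}$$
The first bound is standard. For the second, restrict to the event that all $\|H_k\|$ and $\|R_k\|$ are bounded by a constant. There, $\phi_k$ is a $C/\sqrt d$-Lipschitz function of $U_k$ in Frobenius norm. For each unit vector $u$, the function $u^\top\Phi u$ therefore has a $C/\sqrt{qd}$-Lipschitz extension with mean $o(1)$. Gaussian concentration and a net of $9^d$ unit vectors give (10).

Exceptional events contribute $o(1)$ to the error, because all matrices involved have bounded moments.

**Proof of the upper bound in Theorem 3.** Here $\phi_k=(1-d/m)H_k^{-1}-2I+H_k$. With probability $1-e^{-\Omega(d)}$, the spectrum of $H_k$ lies between $(1-1.1/\sqrt\alpha)^2$ and $(1+1.1/\sqrt\alpha)^2$. On this interval, the function $z\mapsto(1-d/m)/z-2+z$ has derivative $O(\alpha^{-1/2})$. The map $U_k\mapsto H_k$ has Lipschitz constant $O(m^{-1/2})$ on the same event.

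The preceding argument thus gives $\|\Phi\|\le C/(\alpha\sqrt q)$ with an absolute constant. We also have $\|\Delta\|^2\le C/(\alpha q)$, $\mu\le C/(\alpha^2q)$, $J=0$ and $\|e_0\|\le C$. Induction in (9) gives $\|e_t\|\le(C'/(\alpha\sqrt q))^t$. ∎

**Proof of Theorem 1(b).** Let $\Psi=-\sqrt q\,\Phi$, and note that $q\mu K=\eta(I)$. By (9) and (10), $q^{s/2}e_s=-u_s+O(q^{-1/2})$, where
$$u_0=b,\qquad u_1=\Psi b,\qquad u_{s+1}=\Psi u_s-\eta(I)u_{s-1}.$$
So $u_t$ is obtained from $\Psi^tb$ by summing over all ways of replacing disjoint adjacent pairs of factors by $-\eta(I)$.

Consider the expectation of any fixed product of copies of $\Psi$ and $K$. Expand each $\Psi$ over workers, and group the terms by the partition that records equal indices.

- Partitions with a singleton contribute $o(1)$, since $\|\mathbb E\phi_k\|\to0$.
- Other partitions with a block of size at least three contribute $O(q^{-1/2})$.
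- A crossing pairing contains a pattern $\phi_1\cdots\phi_2M\phi_1M'\phi_2$, in which all other factors are independent of $\phi_1$ and $\phi_2$. Averaging over $\phi_2$ produces the factor $\frac1m\operatorname{tr}(KM\phi_1M')$, so the contribution is $o(1)$.
- A noncrossing pairing is evaluated by repeatedly applying $\eta$ to an innermost pair.

In $\mathbb E\|u_t\|^2$, the subtracted terms cancel, by inclusion–exclusion, every pairing of the $2t$ positions that has an adjacent pair inside either half. The only noncrossing pairing that survives is the fully nested one. Hence
$$q^t\,\mathbb E\|e_t\|^2=b^\top\eta^{\circ t}(I)\,b+O(q^{-1/2})+o(1),\qquad\eta^{\circ t}(I)=\frac{d_\lambda}{d_{\lambda,2}}\Big(\frac{d_{\lambda,2}^2}{m(m-d_{\lambda,2})}\Big)^tK .$$
The main term is $(\theta+O(\delta))(q\rho)^t+o(1)$. For $\lambda=0$, there is no $O(\delta)$ term.

It remains to implement (1) without knowing $\Sigma$. For $\lambda=0$, both effective dimensions equal $d$. For $\lambda>0$, compute $\mu$ from $\Sigma_0$, which changes the limit by $O(\delta)$. Following [6], worker $k$ estimates $\lambda'$ by solving, in the original coordinates,
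$$\frac1m\operatorname{tr}\big(A_kA_k^\top/m+zI\big)^{-1}=\frac1\lambda .$$
The solution is clipped to a fixed compact subinterval of $(0,\infty)$ that contains every possible $\lambda'$.

At $z=\lambda'$, the left side equals $\big(1-\frac1m\operatorname{tr}(I-JR_k)\big)/\lambda'$, which tends to $1/\lambda$ in probability by Appendix C. Its derivative is negative and bounded away from zero with high probability. The estimate is therefore consistent, and using it changes the error by $o(1)$.

Finally, clipping and rounding each transmitted coordinate to $O(\log d)$ bits changes the error by $o(1)$, both here and in Theorem 3. ∎

## 5 Conclusion

With an unknown covariance, each factor of $q$ in accuracy costs two rounds of communication, and averaging with scaled regularization attains the best constant. Our results concern Gaussian data and take $d\to\infty$ with the numbers of workers and rounds fixed. We have not proved a matching upper bound in the window $d_{\lambda,2}<m\le d_\lambda$, nor identified the optimal exponent below it.

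## Appendix A: Expectation Formulas for Test Vectors

**Proof of Lemma 4.** Wick products of different degrees are orthogonal. For equal degrees, Wick's formula [19] sums over the bijections between the $2\ell$ Gaussian factors on the two sides.

A bijection contributes zero unless it respects the worker labels. Otherwise it contributes $m^{-2\ell}$, times a factor $m$ for each loop of row indices, a trace for each loop of column indices, and a bounded factor joining $v$ to $v'$.

There are at most $\ell$ row loops. Equality holds only if the two Gaussian factors of each $Y$ are matched to those of a single $Y$ on the other side.

There are also at most $\ell$ column loops. Indeed, a loop that avoids the edge formed by $M_0$ and $M_0'$ contains equally many matrices $M_i$ and $M_j'$ with $i,j\ge1$, and at least one of each. Equality requires that the two leftmost Gaussian factors are matched, and that each $M_i$ with $i\ge1$ forms a loop with a single $M_j'$.

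If both counts are maximal, induction from the left shows that the bijection is the identity. This gives the main term. Every other bijection contributes $O(1/d)$.

For the last claim, the coefficient tensor of one row tuple has squared norm $m^{-2\ell}\|v\|^2\prod_i\|M_i\|_F^2=O(m^{-\ell})$. Different tuples have disjoint supports, and only $O(m^{\ell-1})$ tuples repeat a row. The second moment of a Wick polynomial of degree $2\ell$ is at most $(2\ell)!$ times the squared norm of its coefficient tensor. ∎

**Proof of Lemma 6.** Temporarily give worker $k$ its own covariance $\Sigma_k$, and let $p$ be the joint density of the data. Let $D_k$ be $2/m$ times the gradient with respect to $\Sigma_k$, in the trace inner product on symmetric matrices. The Gaussian heat equation reads
$$(D_k)_{ij}\,p=\frac1m\sum_{r=1}^m\frac{\partial^2p}{\partial(A_k)_{ri}\,\partial(A_k)_{rj}} .$$
A derivative of even order of this density equals $p$ times the Wick product of the corresponding entries of the $A_k\Sigma_k^{-1}$. Hence, on the diagonal $\Sigma_1=\dots=\Sigma_q=\Sigma$,
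$$p\,Z_w=(D_{k_1}KD_{k_2}K\cdots D_{k_\ell}Kb)\,p.\tag{11}$$

The entries of the $D_k$ have constant coefficients and commute. A freely summed position gives $D=\sum_kD_k$, which differentiates along the diagonal.

Let $\pi$ be the Gaussian density of $\Sigma=I+\frac\delta4W$. For fixed data, integrate (11) against $\chi\pi$, and move every copy of $D$ onto $\chi\pi$ by parts. There are no boundary terms, because $\chi$ has compact support. We have $-D\log\pi=\frac{4d}{m\delta}W$, and the integral formula for Hermite polynomials gives
$$(-D)^{\otimes f}\pi=\pi\,\mathbb E_{W'}\big[X_0^{\otimes f}\big].$$
So the term in which no derivative hits $\chi$ produces $S'$.

Now pair with $e$, which does not depend on $\Sigma$, and integrate over the data and coins. Derivatives of $\chi$ of fixed order are bounded by a polynomial in $d$. They are supported on $3<\|W\|\le4$, an event of probability $e^{-\Omega(d)}$. All other factors have polynomially bounded second moments there. The remaining terms are therefore $o(1)$. ∎

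**Proof of Lemma 7.** Let $G=(\Sigma+\Lambda)^{-1}$ and $\Delta=\frac1q\sum_kH_k-\Sigma$. Then
$$x^*=\sum_{j=0}^\ell(-G\Delta)^jGb+(-G\Delta)^{\ell+1}x^*.$$
Terms with $j<\ell$ have degree below $2\ell$ and are orthogonal to $S$. The remainder has $L^2$ norm $O(q^{-(\ell+1)/2})$, while $S$ has $L^2$ norm $O(q^{\ell/2})$ by Lemma 4.

By the same lemma, the term $j=\ell$ has inner product
$$\Big(-\frac1q\Big)^\ell\,\frac{\operatorname{tr}G}m\Big(\frac{\operatorname{tr}GK}m\Big)^{\ell-1}b^\top GKb+o(1)$$
with each $Z_w$. Since $\|G-K\|=O(\delta)$, (3) follows from (2).

Now let $\lambda=0$, so that $K=I$ and $G=\Sigma^{-1}$. By Lemma 4, we may discard the terms of $Z_w$ that repeat a row. Since $x^*$ is symmetric in the $n$ rows, all remaining terms have the same inner product with it. There are $m^\ell(1+o(1))$ such terms for every $w$. Thus $\mathbb E_\Sigma\langle x^*,Z_w\rangle$ is the same for all $w\in[q]^\ell$, up to $o(1)$.

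For a vector field $F(\Sigma)$, put $(\mathcal LF)_j=\sum_iD_{ij}F_i$. By (11) and the formula for the inverse Wishart mean,
$$\sum_{w\in[q]^\ell}\mathbb E_\Sigma\langle x^*,Z_w\rangle=b^\top\mathcal L^\ell(\mathbb E_\Sigma x^*)=\frac n{n-d-1}\,b^\top\mathcal L^\ell(Gb).$$
Direct differentiation gives
$$\mathcal L(G^sb)=-\sum_{i=1}^s\frac{\operatorname{tr}G^i}m\,G^{s+1-i}b-\frac smG^{s+1}b,\qquad D\,\frac{\operatorname{tr}G^s}m=-\frac{2s}{m^2}G^{s+1}.$$
By induction, $\mathcal L^\ell(Gb)=(-\operatorname{tr}G/m)^\ell\,Gb+O(1/m)$. Since $G\succeq I/(1+\delta)$, (4) follows. ∎

## Appendix B: Words with Many Runs Are Unpredictable

We use Talagrand's inequality [16]: any law $\nu$ on a Euclidean space can be coupled with the standard Gaussian law $\gamma$ so that the expected squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.

**Proof of Lemma 5.** Fix $\Sigma$ and the coins. All bounds below are uniform in both. Let $\Pi_i$ be the transcript after round $i$, with $\Pi_i=\Pi_T$ for $i>T$. Write $Z_w$ in the form of Lemma 4, with bounded $M_i$ and $v$.

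*Step 1: reduction to independent factors.* Give each row an independent uniform color in $[\ell]$. Let $\tilde Y_i=\frac1m\sum(uu^\top-I)$, where the sum is over the rows $u$ of $U_{k_i}$ that have color $i$. On distinct rows, the Wick product simply centers each factor. By Lemma 4,
$$Z_w=\ell^\ell\,\mathbb E_{\rm colors}\big[M_0\tilde Y_1M_1\cdots\tilde Y_\ell v\big]+o(1)\quad\text{in }L^2 .$$
It therefore suffices to treat each coloring, with bounds that do not depend on it.

In the definition of the $\tilde Y_i$, project each of the $\ell$ Gaussian blocks onto the operator norm ball of radius $2(\sqrt m+\sqrt d)$. This is a contraction in Frobenius norm, and it changes the blocks only with probability $e^{-\Omega(d)}$.

Group the product by runs, as $B_s\cdots B_1v$ with $s>T$. The $B_i$ depend on disjoint sets of rows. Each belongs to one worker, and consecutive ones belong to different workers. Each $B_i$ has norm at most $C$ and is a $C/\sqrt d$-Lipschitz function of its rows in Frobenius norm. Moreover, for every fixed $z$,
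$$\mathbb E[B_izz^\top B_i^\top]\preceq\frac Cd\|z\|^2I.\tag{12}$$
This follows by applying $\mathbb E(u^\top\tilde Yz)^2\le\frac2m\|u\|^2\|z\|^2$ to the leftmost random factor of $B_i$.

*Step 2: induction over rounds.* Put $v_i=B_i\cdots B_1v$ and $\mathcal F_i=\sigma(\Pi_i,B_1,\dots,B_i)$. The inputs that produce a given transcript form a product set, and each $B_j$ depends on a single worker. Hence the workers' data are conditionally independent given $\mathcal F_i$.

We claim that, for $1\le i\le s$,
$$\mathbb E[v_iv_i^\top\mid\mathcal F_{i-1}]\preceq\frac{C_i}dI+N_i,\qquad N_i\succeq0,\quad\mathbb E\operatorname{tr}N_i=o(1).\tag{13}$$
For $i=1$, this is (12).

Assume (13) for some $i<s$. Let $k$ be the owner of $B_{i+1}$, and let $U$ be the Gaussian rows on which $B_{i+1}$ depends. Let $\mathcal G$ be generated by $\mathcal F_{i-1}$ and the message of worker $k$ in round $i$. Since $U$ is independent of $B_1,\dots,B_{i-1}$, the mutual information $I(U;\mathcal G)$ is at most the entropy of $\Pi_T$, which is $o(d^2)$.

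Apply Talagrand's inequality conditionally on $\mathcal G$. From $U$, $\mathcal G$ and fresh randomness, we obtain a standard Gaussian $U'$ that is independent of $\mathcal G$ and satisfies $\mathbb E\|U-U'\|_F^2=o(d^2)$. Let $B'$ be the matrix built from $U'$, and let $\Xi=B_{i+1}-B'$. Then
$$\|\Xi\|\le2C,\qquad\mathbb E\|\Xi\|_F^2=o(d).$$

Worker $k$ does not own $B_i$, so conditional independence has two consequences. Given $\mathcal F_{i-1}$, the vector $v_i$ is independent of $\Xi$. Given $\mathcal F_i$, the matrix $U'$ is still standard Gaussian.

The first consequence and (13) give
$$\mathbb E\|\Xi v_i\|^2\le\frac{C_i}d\,\mathbb E\|\Xi\|_F^2+4C^2\,\mathbb E\operatorname{tr}N_i=o(1).$$
The second, together with (12) and $v_{i+1}=B'v_i+\Xi v_i$, gives
$$\mathbb E[v_{i+1}v_{i+1}^\top\mid\mathcal F_i]\preceq\frac{2C\|v_i\|^2}dI+2\,\mathbb E[\Xi v_iv_i^\top\Xi^\top\mid\mathcal F_i].$$
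Since $\|v_i\|$ is bounded, this proves (13) for $i+1$.

Finally, $\Pi_T$ is $\mathcal F_{s-1}$-measurable because $s>T$. Therefore
$$\mathbb E\|\mathbb E[v_s\mid\Pi_T]\|^2\le\mathbb E\big\|\mathbb E[v_sv_s^\top\mid\mathcal F_{s-1}]\big\|=o(1).\qquad∎$$

## Appendix C: Moments of the Debiased Local Inverse

The resolvent formulas below are standard in random matrix theory; see [8] for closely related statements. We derive the form that we need.

**Proof of Lemma 8.** Write $Y=H_k$, $c=m/(m-d_\lambda)$ and $R=(cY+J)^{-1}$. The norms of $Y$ and $R$ have bounded moments. For $R$, this holds when $\lambda>0$ because $J$ is bounded below. When $\lambda=0$, it follows from standard bounds on the smallest singular value, since $\lim m/d>1$. By the Gaussian Poincaré inequality, all normalized traces below have variance $o(1)$.

Write $\simeq$ for equality up to $o(1)$ in operator norm. Suppose a matrix function $Q(Y)$ has differential $\sum_iQ_i\,(dY)\,Q_i'$. Gaussian integration by parts gives
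$$\mathbb E[(Y-K)Q]=\frac Km\sum_i\mathbb E\big[\operatorname{tr}(YQ_i)\,Q_i'+Q_i^\top YQ_i'\big].$$
For the functions used below, this becomes
$$\mathbb E[(Y-K)Q]\simeq K\sum_i\frac{\mathbb E\operatorname{tr}(YQ_i)}m\,\mathbb EQ_i'.\tag{14}$$

*The mean.* Let $s=\frac cm\mathbb E\operatorname{tr}(YR)\in[0,1]$ and $\zeta=c(1-s)$. If $\lambda=0$, then $\zeta=1$ and $\mathbb ER=\frac{m-d}{m-d-1}I$.

If $\lambda>0$, apply (14) to $Q=R$ and use $(cY+J)R=I$. This gives $\mathbb ER\simeq(\zeta K+J)^{-1}$, and hence
$$1-\frac\zeta c=s=\frac1m\operatorname{tr}\big(\zeta K(\zeta K+J)^{-1}\big)+o(1).$$
The left side decreases in $\zeta$ with slope $-1/c$, the trace is nondecreasing, and the two agree at $\zeta=1$. So $\zeta\to1$ and $\mathbb ER\simeq I$. This proves the claims about $\mathbb E\phi_k$ and $\operatorname{tr}(M\phi_k)$.

*The second moment.* Take $Q=RMR$ and let $a=\frac cm\mathbb E\operatorname{tr}(YQ)$. By (14),
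$$\mathbb E[YQ]\simeq(1-s)K\,\mathbb EQ-aK .$$
Since $(cY+J)Q=MR$, we get $\mathbb EQ\simeq M+caK$. Taking the trace of the same identity gives
$$ma=\operatorname{tr}(KM)-ca(d_\lambda-d_{\lambda,2})+o(m).$$
Because $m=c(m-d_\lambda)$, it follows that
$$\mathbb E[(R-I)M(R-I)]\simeq\frac{\operatorname{tr}(KM)}{m-d_{\lambda,2}}K .$$

Applying (14) to $Q=MR$ and to $Q=M(Y-K)$ gives
$$\mathbb E[(Y-K)M(R-I)]\simeq-\frac{\operatorname{tr}(KM)}mK,\qquad\mathbb E[(Y-K)M(Y-K)]\simeq\frac{\operatorname{tr}(KM)}mK .$$
The other cross term follows by transposition. Adding the four terms,
$$\mathbb E[\phi_kM\phi_k]\simeq\Big(\frac1{m-d_{\lambda,2}}-\frac1m\Big)\operatorname{tr}(KM)\,K=\eta(M).\qquad∎$$
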